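# Spurious Signals in Deflation-Based Projection Pursuit for non-Gaussian Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the observations are linear mixtures of $d$ independent non-Gaussian signals and $p-d$ Gaussian noise components. Virta, Nordhausen and Oja (2016) proposed estimating $d$ by maximizing a skewness–kurtosis index one direction at a time and comparing each maximum with its distribution under pure noise. They left the justification of this procedure open. We show that it has the correct limiting level for fixed signals with finite fourth moments and non-zero indices, but that it is not uniformly valid. At nominal level $\beta$, its worst-case probability of overestimating $d$ is asymptotically at least $1-(1-\beta)(1-e^{-1})^d$. For all sufficiently small $\beta$ this is the exact limit over all continuous signal distributions. Likewise, every screeplot cut-off of order strictly between $n^{-1}$ and $n^{-1/2}$ has limiting worst-case overestimation probability $1-(1-e^{-1})^d$. The cause is a single observation that nearly cancels the sample excess kurtosis of a signal and thereby creates a second, spurious one. A cut-off based on sixth sample moments removes the overestimation uniformly. Throughout, $p>d\ge1$ are fixed, kurtosis has positive weight in the index, and the maximizations are global.

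## 1 INTRODUCTION

### 1.1 Non-Gaussian independent components and their number

In the non-Gaussian independent component model, the observed $p$-vectors are
$$
\mathbf x_i=\boldsymbol\mu+\boldsymbol\Omega\mathbf z_i,\qquad i=1,\dots,n. \tag{1}
$$
Here $\boldsymbol\Omega$ is non-singular, and the $\mathbf z_i$ are independent copies of a vector with independent components. The first $d$ components are non-Gaussian *signals* and the others are standard normal *noise*. The model lies between independent component analysis and the non-Gaussian component analysis of Blanchard et al. (2006); see also Risk et al. (2019).

Virta et al. (2016) estimate the signals by projection pursuit, using a convex combination of squared skewness and squared excess kurtosis as the index. Their limit theory takes $d$ as known. For unknown $d$, their Section 7.2 suggests a sequential test (their Algorithm 3) and a screeplot of the successive index values. The test rests on the idea that, after $d$ directions have been removed, the rest behaves like a Gaussian sample of dimension $p-d$. A theoretical treatment is left for later work.

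In this paper we determine how far this idea can be justified. It is correct in the limit for any fixed signals satisfying their assumptions. The size of a test, however, is its largest rejection probability over the null hypothesis. With three signals and nominal level $0.05$, we show that the asymptotic size is at least $0.76$. No choice of nominal level brings it below $0.74$.

### 1.2 Tests for the signal dimension

Nordhausen et al. (2017) derive asymptotic and bootstrap tests from the fourth order blind identification (FOBI) matrix. For a fixed distribution, they obtain the limiting null distribution and a consistent estimate of $d$. Their statistic is defined as a minimum over subspaces, so it is bounded by its value on the true noise subspace. As we shall see, deflation has no such property.

Further resampling tests are given by Radojičić and Nordhausen (2020) and Jin et al. (2019). The latter cover the skewness–kurtosis index and assess the level by simulation. To our knowledge, the worst-case level of a projection pursuit test for $d$ has not been determined before.

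### 1.3 Deflation and anti-concentration

Deflation is known to behave differently for tensors and matrices; see Stegeman and Comon (2010). Mu et al. (2017) give perturbation bounds for the greedy decomposition of nearly orthogonally decomposable tensors, and our Lemma A.3 is a result of that kind for a pair of tensors. Auddy and Yuan (2023) show that maximizing sample kurtosis fails when the dimension grows too fast. The failure studied here occurs already for $p=2$.

The constant $1/e$ comes from a Poisson-type anti-concentration bound. Fox et al. (2021) prove such bounds for point probabilities of linear forms, and of polynomials with non-negative coefficients, in sparse Bernoulli variables. We need a version for the self-normalized sample kurtosis of an arbitrary continuous distribution, with a random window in place of a point. Its proof uses the monotonicity idea that goes back to Erdős (1945).

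### 1.4 The structure of the paper

Section 2 defines the procedures and Section 3 treats fixed signals. Section 4 constructs signals that produce spurious components. Section 5 gives the matching upper bounds, and Section 6 gives a uniformly valid cut-off. Section 7 discusses the scope of the results. All proofs are in the Appendix.

## 2 NOTATION

### 2.1 The signals and the index

Fix $1\le d<p$ and $\alpha\in[0,1)$. Let $\mathcal F$ be the set of all $d$-tuples of continuous non-Gaussian signal distributions. We assume no moments unless stated. All statistics below are affine invariant, so $\boldsymbol\mu$, $\boldsymbol\Omega$ and the locations and scales of the signals play no role.

For a random variable with skewness $\gamma$ and excess kurtosis $\kappa$, the index is
$$
G_\alpha=\alpha\gamma^2+(1-\alpha)\kappa^2 .
$$
The weight $\alpha=0.8$ recommended by Virta et al. (2016) corresponds to the statistic of Jarque and Bera (1987). For a univariate sample, $m_r$ denotes the $r$th moment after empirical standardization. The sample index is $\alpha m_3^2+(1-\alpha)(m_4-3)^2$.

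### 2.2 The estimates of the dimension

Step $k$ of deflation maximizes the sample index over all projections that are empirically uncorrelated with the first $k-1$ chosen projections. Ties may be broken by any measurable rule. The successive maxima
$$
\hat G_1\ge\hat G_2\ge\dots\ge\hat G_p
$$
are almost surely well defined for $n>p$.

For $\beta\in(0,1)$, let $c_{n,q}(\beta)$ be the $(1-\beta)$-quantile of $\hat G_1$ for a $q$-variate Gaussian sample of size $n$.

**Definition 2.1.** The *sequential test estimate* and the *cut-off estimate* of $d$ are
$$
\hat d_\beta=\min\{0\le k<p:\hat G_{k+1}\le c_{n,p-k}(\beta)\},\qquad 
\hat d(\tau)=\#\{k:\hat G_k>\tau\},
$$
where $\hat d_\beta=p$ if the first set is empty.

The first estimate is Algorithm 3 of Virta et al. (2016), with exact quantiles in place of simulated ones. The second reads the screeplot at height $\tau$.

## 3 FIXED SIGNAL DISTRIBUTIONS

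We begin with the sense in which the procedures are justified.

**Theorem 3.1.** *Let $F\in\mathcal F$ be fixed, and assume that every signal has a finite fourth moment and a non-zero index. Then*
$$
P(\hat d_\beta<d)\to0\qquad\text{and}\qquad P(\hat d_\beta>d)\to\beta .
$$
*Moreover, $P(\hat d(\tau_n)=d)\to1$ whenever $\tau_n\to0$ and $n\tau_n\to\infty$.*

The theorem suggests that a small $\beta$, or a cut-off such as $\tau_n=(\log n)/n$, protects against overestimation. The next section shows that neither does so uniformly.

## 4 SIGNALS THAT CREATE SPURIOUS COMPONENTS

Let $U$ be a continuous, symmetric, standardized random variable with all moments finite and excess kurtosis $-\omega<0$. A uniform variable or a balanced mixture of two normals with equal variances will do. Fix $\lambda>0$ and a sequence $\delta_n\to0$ with $n^{1/12}\delta_n\to\infty$. At sample size $n$, let the signals be independent copies of
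$$
s=U+t_n\xi,\qquad \xi\sim\mathrm{Bernoulli}(\lambda/n),\qquad t_n^4=\omega n+n^{3/4}/\delta_n, \tag{2}
$$
with $\xi$ independent of $U$. Each signal thus has a rare cluster at a distance of order $n^{1/4}$.

Let $J$ be the number of signals whose rare cluster is observed exactly once. Its limiting distribution is $\mathrm{Bin}(d,\lambda e^{-\lambda})$.

**Theorem 4.1.** *Assume model (1) with the signals (2).*

*(i) Conditionally on $J=j\ge1$, the variable $n^{1/2}\delta_n^{-6}\,\hat G_{d+\min(j,p-d)}$ is bounded away from zero in probability.*

*(ii) Conditionally on $J=j<p-d$, we have $\hat G_{d+j+1}=O_P(n^{-1})$.*

*(iii) For every $\beta\in(0,1)$,*
$$
P(\hat d_\beta>d)\to1-(1-\beta)(1-\lambda e^{-\lambda})^d .
$$

Since $n^{-1/2}\delta_n^6\gg n^{-1}$, each of the $J$ signals contributes exactly one extra component above the noise level, for as long as noise dimensions are available.

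The mechanism can be seen informally with one signal and one noise variable. The single shifted observation nearly cancels the negative excess kurtosis of $U$, leaving a small sample value $\kappa$. It also creates a cross-cumulant $c$ of order $n^{-1/4}$ between the signal and the noise. The sample excess kurtosis in the direction $(w_1,w_2)$ is then close to
$$
\kappa w_1^4+4c\,w_1^3w_2 .
$$
The first direction is tilted by about $c/\kappa$, and the direction orthogonal to it has excess kurtosis about $-3c^4/\kappa^3$. When $n^{-1/4}\ll\kappa\ll n^{-1/6}$, the tilt vanishes but this remainder is much larger than $n^{-1/2}$. The signal direction is therefore estimated consistently, and yet a second signal is detected.

**Remark 4.1.** The signals need not be weak in the population. Their excess kurtosis tends to $(\lambda-1)\omega$, so for $\lambda\ne1$ the index stays away from zero. For each large $n$ they then satisfy, after standardization, the assumptions of Virta et al. (2016). Their fourth moments are bounded in $n$, while their higher moments are finite but unbounded. For example, $\lambda=2$, $d=3$ and $\beta=0.05$ give a limiting overestimation probability of $0.63$.

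## 5 THE WORST-CASE PROBABILITY OF OVERESTIMATION

### 5.1 The sequential test

The limit in Theorem 4.1(iii) is largest at $\lambda=1$. Our main result is that, at small nominal levels, no signals are asymptotically less favourable.

**Theorem 5.1.** *For every $\beta\in(0,1)$,*
$$
\liminf_{n\to\infty}\ \sup_{F\in\mathcal F}P_F(\hat d_\beta>d)\ \ge\ 1-(1-\beta)(1-e^{-1})^d .
$$
*There is a $\beta_0=\beta_0(p,d,\alpha)>0$ such that, for all $\beta\le\beta_0$,*
$$
\lim_{n\to\infty}\ \sup_{F\in\mathcal F}P_F(\hat d_\beta>d)\ =\ 1-(1-\beta)(1-e^{-1})^d .
$$
*The same statements hold for the size $\sup_F P_F(\hat G_{d+1}>c_{n,p-d}(\beta))$ of the test of the true dimension.*

The limit depends on neither the weight $\alpha$ nor the noise dimension. The upper bound covers signals that are arbitrarily weak or arbitrarily heavy-tailed, while the lower bound is attained by finite normal mixtures. Some values of $1-(1-\beta)(1-e^{-1})^d$ follow.

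| | $d=1$ | $d=2$ | $d=3$ | $d=5$ |
|---|---|---|---|---|
| $\beta=0.05$ | 0.399 | 0.620 | 0.760 | 0.904 |
| $\beta\to0$ | 0.368 | 0.600 | 0.747 | 0.899 |

### 5.2 The screeplot

Letting the critical values grow does not help until they have grown by a factor of order $\sqrt n$.

**Theorem 5.2.** *Let $\tau_n$ be non-random with $n\tau_n\to\infty$. Then*
$$
\lim_{n\to\infty}\ \sup_{F\in\mathcal F}P_F(\hat d(\tau_n)>d)=
\begin{cases}
1-(1-e^{-1})^d,&\text{if }\sqrt n\,\tau_n\to0,\\
0,&\text{if }\sqrt n\,\tau_n\to\infty.
\end{cases}
$$
*In all cases, $\sup_F P_F(\hat d(\tau_n)>2d)\to0$. If $p\ge2d$ and $\sqrt n\,\tau_n\to0$, then $\liminf_n\sup_FP_F(\hat d(\tau_n)=2d)\ge e^{-d}$.*

Asymptotically, the screeplot can thus double the number of signals, but it cannot do more.

## 6 A UNIFORMLY VALID CUT-OFF

A cut-off above $n^{-1/2}$ is safe, but it is far above the noise level $n^{-1}$. A data-dependent cut-off avoids this loss for light-tailed signals. Let $\mathbf x_{st,i}$ be the observations standardized by the sample mean and covariance matrix. Choose $a_n\to\infty$ with $a_n=o(\sqrt n)$, and set
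$$
\hat M=\frac1n\sum_{i=1}^n\|\mathbf x_{st,i}\|^6,\qquad \hat\tau=\frac{a_n}{n}\min(\hat M,\sqrt n).
$$

**Theorem 6.1.** *We have $\sup_{F\in\mathcal F}P_F(\hat d(\hat\tau)>d)\to0$. Moreover, $P(\hat d(\hat\tau)=d)\to1$ in each of the following cases.*

*(i) The signals are fixed and satisfy the assumptions of Theorem 3.1.*

*(ii) The signals may depend on $n$, their standardized eighth moments are bounded, and their smallest index $g_n$ satisfies $ng_n/a_n\to\infty$.*

The sequence $a_n$ may diverge arbitrarily slowly, and the deflation itself is unchanged.

## 7 DISCUSSION

Calibrating deflation against pure noise is correct pointwise under the assumptions of Theorem 3.1, but it is not correct uniformly. In the least favourable case, each signal independently creates a spurious component with limiting probability $1/e$, until the noise dimensions run out. The sixth sample moment supplies a scale for the cut-off that prevents this.

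The results are asymptotic. The spurious values of $n\hat G_k$ grow more slowly than $\sqrt n$, so the limits may be approached slowly. The constant $\beta_0$ is not explicit, and at a given level such as $0.05$ we claim only the lower bound. We have not treated the pure skewness index, the symmetric approach, or algorithms that stop at local maxima.

## A APPENDIX

### A.1 Some notation

Take $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Omega=\mathbf I_p$. Let $Y=(y_{ik})$ be the data matrix with empirically standardized columns, and let $R=Y^TY/n$. Unit vectors, orthogonality and gradients refer to $\langle u,w\rangle=u^TRw$. Define
$$
T_3(w)=\frac1n\sum_i(Yw)_i^3,\qquad T_4(w)=\frac1n\sum_i(Yw)_i^4-3\langle w,w\rangle^2,
$$
and $T=(\sqrt\alpha\,T_3,\sqrt{1-\alpha}\,T_4)$. For unit $w$, the sample index is $|T(w)|^2$. Let $u_1,\dots,u_p$ be the deflation directions and $L_j=\{u_1,\dots,u_j\}^\perp$. A bound *on $L_j$* means a bound holding uniformly over the unit vectors of $L_j$.

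In the Appendix, $\gamma_k$, $\kappa_k$ and $m_{rk}$ are the *sample* skewness, excess kurtosis and standardized moments of column $k$. For $k\le d$ put
$$
\rho_k=\{\alpha\gamma_k^2+(1-\alpha)\kappa_k^2\}^{1/2},\qquad\theta_k=m_{4k}^{1/4},\qquad\sigma_k=(m_{6k}/n)^{1/2},
$$
and put $\theta_k=1$ for $k>d$. Every sample satisfies $m_3^2\le m_4\le n$ and $m_4^2\le m_6\le\sqrt n\,m_4^{3/2}$. Since $\alpha<1$, it follows that
$$
1\le\theta_k^4\le C(1+\rho_k),\quad \rho_k\le Cn,\quad|\gamma_k|\le\theta_k^2,\quad n^{-1/2}\theta_k^4\le\sigma_k\le n^{-1/4}\theta_k^3. \tag{3}
$$

For $k\le d$, let $c_k\in\mathbb R^p$ have entries $c_{kk}=0$ and $c_{kl}=n^{-1}\sum_i(y_{ik}^3-3y_{ik})y_{il}$ for $l\neq k$. Define
$$
\begin{aligned}
D_k(w)&=\big(\sqrt\alpha\,\gamma_kw_k^3,\ \sqrt{1-\alpha}\,\kappa_kw_k^4\big),\\
B_k(w)&=D_k(w)+\big(0,\ 4\sqrt{1-\alpha}\,w_k^3\,c_k^Tw\big),
\end{aligned}
$$
and $H=T-\sum_{k\le d}B_k$. In every monomial of $H$, each signal coordinate has exponent at most two.

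Call a sample *$M$-regular* if

- $\|R-\mathbf I_p\|\le Mn^{-1/2}$;
- $\|c_k\|\le M\sigma_k$ for all $k\le d$;
- the coefficients of each monomial $\prod_kw_k^{j_k}$ in $H$ are at most $Mn^{-1/2}\prod_k\theta_k^{j_k}$ in absolute value.

**Lemma A.1.** *For every $\eta>0$ there is an $M$ such that, for all $n>p$ and all $F\in\mathcal F$, the sample is $M$-regular with probability at least $1-\eta$.*

*Proof.* Condition on the order statistics of every column. The columns are then independent uniform permutations. The variables $\prod_ky_{ik}^{j_k}$ have mean $\prod_km_{j_k,k}$ and second moment $\prod_km_{2j_k,k}$. For two different rows, their product has mean
$$
\prod_k\Big(m_{j_k,k}^2-\frac{m_{2j_k,k}-m_{j_k,k}^2}{n-1}\Big).
$$
Their average over the rows therefore has conditional variance at most $Cn^{-1}\prod_km_{2j_k,k}$. Apply Chebyshev's inequality to all mixed monomials of degree at most four.

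This gives the bound on $R$. Each mixed coefficient of $T_3$ or $T_4$ is a constant multiple of one of these centered averages, plus a polynomial without constant term in the off-diagonal entries of $R$. For signals, $m_{2j,k}^{1/2}\le\theta_k^j$ when $j\le2$. For noise columns, $m_6$, $\sqrt n\,m_3$ and $\sqrt n(m_4-3)$ are tight. The remaining bounds follow. ∎

### A.2 Lemmas on deflation

The results of this subsection are deterministic. Lemmas A.3–A.5 concern arbitrary sequences of $M$-regular samples, with $M$ fixed and $n\to\infty$, possibly along a subsequence. Their conclusions hold uniformly over samples that satisfy the hypotheses uniformly, since otherwise a violating sequence could be selected. Lemma A.1 then turns them into statements in probability.

We use two elementary facts. First, a form of degree at most four that is bounded by $\varepsilon$ on the unit sphere of a subspace has gradient at most $C\varepsilon$ on its unit ball, by equivalence of norms.

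Second, write $T=(P,Q)$ and $u=u_{j+1}$. With gradients taken in $L_j$, stationarity and Euler's identity give
$$
P(u)\nabla P(u)+Q(u)\nabla Q(u)=\{3P(u)^2+4Q(u)^2\}\,u. \tag{4}
$$
Hence, for every orthogonal projection $\Pi$ in $L_j$,
$$
|T(u)|\,\|\Pi u\|\le\|\Pi\nabla P(u)\|+\|\Pi\nabla Q(u)\|. \tag{5}
$$

**Lemma A.2.** *Let $S$ be a pair consisting of a cubic and a quartic form, depending on $w$ only through $m$ linear forms, where $j+m<p$. If $|T-S|\le\varepsilon$ on $L_j$, then $\hat G_{j+m+1}\le C\varepsilon^2$, with $C$ depending only on $p$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial. Let $S$ depend only on the projection onto an $m$-dimensional subspace $V\subset L_j$. Put $u=u_{j+1}$ and $g=|T(u)|$. The deflation values decrease, so we may assume that $g$ exceeds a large multiple of $\varepsilon$.

The gradients of $S$ lie in $V$. By (5), the distance from $u$ to $V$ is at most $C\varepsilon/g$. The normalized projection $v$ of $u$ onto $V$ thus satisfies $\|u-v\|\le C\varepsilon/g$.

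The space $V'=V\cap v^\perp$ has dimension $m-1$ and lies in $L_{j+1}$. On $L_{j+1}$ we have $|\langle w,v\rangle|\le C\varepsilon/g$. Since $|S|\le2g$ on $L_j$, it follows that $|S(w)-S(\Pi_{V'}w)|\le C\varepsilon$ on $L_{j+1}$. Apply the induction hypothesis to $S\circ\Pi_{V'}$. ∎

**Lemma A.3.** *Let $K$ be a set of $j<d$ signals, and let $\rho>0$ be the largest $\rho_l$ among the other signals. Let $\delta\to0$ with $n^{-1/2}=O(\delta)$. Suppose that, on $L_j$,*
$$
w_k=O(\delta)\quad(k\in K),\qquad T(w)=\sum_{l\le d,\ l\notin K}D_l(w)+O(\rho\delta).
$$
*Then, for large $n$, we have $\hat G_{j+1}\ge\rho^2/4$, and there is a signal $k\notin K$ with $\rho_k\ge\rho/2$ such that $u_{j+1}=\pm e_k+O(\delta)$. In particular, $w_k=O(\delta)$ on $L_{j+1}$.*

*Proof.* The map $w\mapsto(w_l)_{l\notin K}$ from $L_j$ to $\mathbb R^{p-j}$ has singular values $1+O(\delta)$. By polar decomposition, $L_j$ has an orthonormal basis $f_l=e_l+O(\delta)$, $l\notin K$. Let $S$ be the displayed sum with $w_l$ replaced by $\langle f_l,w\rangle$. Then $T-S=O(\rho\delta)$ on $L_j$.

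Put $u=u_{j+1}$ and $v_l=\langle f_l,u\rangle$. With $l$ ranging over the signals outside $K$, maximality gives
$$
\rho(1-O(\delta))\le|S(u)|\le\sum_l\rho_l|v_l|^3\le\rho\max_l|v_l|.
$$
For the maximizing index $k$ we get $x:=(1-v_k^2)^{1/2}\to0$, $\rho_k/\rho\to1$ and $|T(u)|/\rho\to1$. Projecting onto $f_k^\perp$ in (5) gives $x\le C(x^2+\delta)$. Hence $x=O(\delta)$. ∎

The next lemma removes the strong signals, even when their strengths are of different orders. Put
$$
h(\rho)=n^{-1/6}\max(\rho^{2/3},\rho^{3/4}).
$$

**Lemma A.4.** *Let $r=r_n\in(0,1]$, and suppose that $\sigma_k=o(h(\max(\rho_k,r)))$ for all $k\le d$. For large $n$ there is a set $K$ with*
$$
\{k:\rho_k\ge r\}\subset K\subset\{k:\rho_k\ge r/2\}
$$
*such that $\hat G_j\ge r^2/4$ for $j\le|K|$ and, on $L_{|K|}$,*
$$
w_k=o(h(\rho_k)/\rho_k),\qquad\theta_kw_k=o(1),\qquad B_k(w)=o(n^{-1/2})\qquad(k\in K). \tag{6}
$$

*Proof.* Choose $\varepsilon\to0$ with $\varepsilon\ge n^{-1/12}$ and $\sigma_k\le\varepsilon h(\max(\rho_k,r))$ for all $k$. Let $\delta(\rho)=\varepsilon h(\rho)/\rho$, which decreases in $\rho$, and let $\delta_k=\delta(\rho_k)$.

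If $\rho_k\ge r/2$, then $\sigma_k\le2\rho_k\delta_k$. We claim that such a signal also satisfies
$$
n^{-1/2}=O(\delta_k),\qquad\theta_k\delta_k\to0,\qquad\sqrt\alpha\,|\gamma_k|\delta_k^3+\rho_k\delta_k^4=o(n^{-1/2}). \tag{7}
$$
The first relation follows from $\rho_k\le Cn$. For the other two we distinguish two cases.

- If $\rho_k\le1$, then $\delta_k=\varepsilon(\sqrt n\rho_k)^{-1/3}$. The bound $n^{-1/2}\le\sigma_k\le2\rho_k\delta_k$ forces $\sqrt n\rho_k\ge1$ for large $n$. Thus $\delta_k\le\varepsilon$, $\theta_k=O(1)$ and $\rho_k\delta_k^3=\varepsilon^3n^{-1/2}$.
- If $\rho_k>1$, then (3) gives $\theta_k\delta_k=O(\varepsilon n^{-1/6})$ and $|\gamma_k|\delta_k^3\le(\theta_k\delta_k)^3$. Also $\rho_k\delta_k^4=\varepsilon^4n^{-2/3}$.

This proves (7). Consequently, for such $k$, the bound $w_k=O(\delta_k)$ implies (6).

We now build $K$ step by step, starting from the empty set. Suppose that $K$ has $j$ elements, and let $\rho$ be the largest $\rho_l$ outside $K$. Suppose that each $k\in K$ has $\rho_k\ge\max(r,\rho)/2$ and $w_k=O(\delta_k)$ on $L_j$. Stop if $j=d$ or $\rho<r$.

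Otherwise put $\delta=\delta(\rho)$. Then $\delta_k\le2\delta$ for $k\in K$, and every signal $l\notin K$ satisfies
$$
n^{-1/2}\theta_l^4\le\sigma_l\le\rho\delta .
$$
By regularity and (6), the following are all $O(\rho\delta)$ on $L_j$: the remainder $H$, the terms $B_k$ with $k\in K$, and the differences $B_l-D_l$ with $l\notin K$. By (7), Lemma A.3 applies. It gives $\hat G_{j+1}\ge r^2/4$ and a new signal $k$ with $\rho/2\le\rho_k\le\rho$ and $w_k=O(\delta)=O(\delta_k)$ on $L_{j+1}$. Adding it to $K$ preserves the hypotheses. ∎

For $A\ge1$, call a univariate sample *$A$-masked* if
$$
m_4\le4\qquad\text{and}\qquad\sqrt n\,|m_4-3|\le A\,m_6^{4/5}.
$$
A signal that is not $A$-masked satisfies
$$
\rho_k\ge\sqrt{1-\alpha}\qquad\text{or}\qquad1\le\sqrt n\,\sigma_k\le C(\sqrt n\rho_k/A)^{5/8}. \tag{8}
$$
Note that $\sqrt n\,h(\rho)\ge(\sqrt n\rho)^{2/3}$. By (3) and (8), the condition $\sigma_k=o(h(\rho_k))$ therefore holds in each of three cases:

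- $\rho_k$ is bounded away from zero;
- $m_{6k}=O(1)$ and $\sqrt n\rho_k\to\infty$;
- signal $k$ is not $A_n$-masked, where $A_n\to\infty$.

Let $G^0$ denote the maximal sample index computed from the $p-d$ noise columns alone.

**Lemma A.5.**

*(a) If $\sigma_k=o(h(\rho_k))$ for all $k\le d$, then $\hat G_d\ge\min(1,\rho_1,\dots,\rho_d)^2/4$ for large $n$. Moreover, $n\hat G_d\to\infty$ and $n\hat G_{d+1}=nG^0+o(1)$.*

*(b) For all $M$ and $b$ there is a constant $Z(M,b)$ such that, for large $n$, we have $n\hat G_{d+1}\le Z(M,b)$ whenever all $1$-masked signals have $m_{6k}<b$.*

*(c) Without further assumptions, $n\hat G_{d+1}=O(\min(\sqrt n,\max_{k\le d}m_{6k}))$. If $p>2d$, then also $n\hat G_{2d+1}=O(1)$.*

*Proof.* (a) Apply Lemma A.4 with $r=\min(1,\rho_1,\dots,\rho_d)$. Then $K$ contains all signals. Since $\sigma_k\ge n^{-1/2}$, the hypothesis gives $\sqrt n\,r\to\infty$.

Let $w^\circ$ be $w$ with its signal coordinates set to zero. By (6) and regularity, on $L_d$,
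$$
T(w)=H(w^\circ)+o(n^{-1/2}),\qquad H(w^\circ)=T(w^\circ)=O(n^{-1/2}).
$$
The map $w\mapsto w^\circ$ is a linear bijection from $L_d$ onto the noise coordinate space, and it changes norms by a factor $1+o(1)$. Taking maxima proves the last claim.

(b) Take any sequence of such samples, and any $r\to0$ with $\sqrt n\,r\to\infty$. The hypothesis of Lemma A.4 holds for the masked signals because $\sqrt n\,\sigma_k\le\sqrt b$. It holds for the others by (8), as $5/8<2/3$.

Every signal $l\notin K$ has $\rho_l<r$, $\theta_l=O(1)$ and $\sigma_l=o(h(r))=o(r)$. Hence $T=O(r)$ on $L_{|K|}$, and $\hat G_{d+1}=O(r^2)$. Since $\sqrt n\,r$ may diverge arbitrarily slowly, $n\hat G_{d+1}$ is bounded along the sequence. The sequence was arbitrary, so $Z(M,b)$ exists.

(c) By (3), Lemma A.4 always applies with $r=1$. Signals $l\notin K$ have $\theta_l=O(1)$ and $\sigma_l=O(n^{-1/4})$. On $L_{|K|}$,
$$
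T=\sum_{l\le d,\ l\notin K}B_l+O(n^{-1/2}).
$$
For the first claim, apply Lemma A.2 to $\sum D_l$, which depends on $d-|K|$ linear forms, using $B_l-D_l=O(\sigma_l)$. For the second, apply it to $\sum B_l$, which depends on $2(d-|K|)$ linear forms. ∎

### A.3 Proofs of Section 3

For a $q$-variate Gaussian sample, the central limit theorem and the delta method show that $\sqrt n\,T$ converges to a non-zero centered Gaussian pair of forms. Thus $(n\hat G_1)^{1/2}$ converges to a norm of a non-zero finite-dimensional centered Gaussian vector. The distribution function of such a norm is continuous, and it is strictly increasing on $(0,\infty)$. Consequently
$$
nc_{n,q}(\beta)\to z_q(\beta)\in(0,\infty),\qquad\lim_{\beta\to0}z_q(\beta)=\infty, \tag{9}
$$
and an $o_P(1)$ change in $nG^0$ does not alter the limiting rejection probability $\beta$.

*Proof of Theorem 3.1.* Each $\rho_k$ converges in probability to a positive constant. By Lemmas A.1 and A.5(a), $\hat G_d$ is bounded away from zero in probability and $n\hat G_{d+1}=nG^0+o_P(1)$. All claims follow from (9). ∎

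### A.4 Proofs of Section 4

*Proof of Theorem 4.1.* Write $\nu=n^{-1/4}$ and $\delta=\delta_n$, so that $\nu=o(\delta^3)$. The numbers $N_1,\dots,N_d$ of shifted observations are independent and asymptotically Poisson with mean $\lambda$. It suffices to argue conditionally on fixed values of these counts. Put $\mathcal J=\{k:N_k=1\}$ and $j=|\mathcal J|$.

With probability tending to one, the shifts occur in distinct rows. The noise vectors $g_k\in\mathbb R^{p-d}$ in the shifted rows of the signals $k\in\mathcal J$ are then independent standard normal vectors.

Each signal has sample mean $O_P(\nu^2)$ and sample variance $1+O_P(\nu^2)$. Expanding its third and fourth moments gives
$$
\gamma_k=O_P(\nu),\qquad\kappa_k=(N_k-1)\omega+N_k\nu/\delta+O_P(\nu).
$$
By (3), $\sigma_k=O_P(\nu)$. For $k\in\mathcal J$, the noise part of $c_k$ equals
$$
\nu\{\omega^{3/4}g_k+o_P(1)\}. \tag{10}
$$
Indeed, the shifted row gives this term, and the other rows contribute $O_P(\nu^2)$, as is seen by conditioning on the signal. We may now restrict attention to events of probability arbitrarily close to one on which the sample is $M$-regular, the $g_k$ are bounded, and these estimates hold deterministically.

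*The first $d-j$ steps.* Apply Lemma A.4 with $r=\min(1,\omega\sqrt{1-\alpha}/2)$. Then $K$ consists of the signals outside $\mathcal J$. On $L_{d-j}$ their coordinates are $o(n^{-1/6})=o(\delta)$, and
$$
T=\sum_{k\in\mathcal J}B_k+O(\nu^2). \tag{11}
$$
The sum depends on $2j$ linear forms, so Lemma A.2 proves (ii).

*The next $j$ steps.* For $k\in\mathcal J$ we have $\rho_k\sim\sqrt{1-\alpha}\,\nu/\delta$ and $B_k-D_k=O(\nu)=O(\rho_k\delta)$. Also $D_k(w)=O(\rho_k\delta^3)$ whenever $w_k=O(\delta)$. Lemma A.3 therefore applies $j$ times. Up to sign, each $k\in\mathcal J$ yields a direction $u=e_k+O(\delta)$, and all signal coordinates are $O(\delta)$ on $L_d$.

*The remainder.* Fix such a pair $k,u$. Let $w\in L_d$ be a unit vector with noise part $v$, so that $\|v\|=1+o(1)$. On $L_{d-j}$ the cubic component $P$ is $O(\nu)$, whereas $|Q(u)|$ is of exact order $\nu/\delta$. Taking the inner product of (4) with $w$ gives $\partial_wT_4(u)=O(\nu\delta)$.

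On the other hand, (11) gives
$$
\begin{aligned}
\tfrac14\partial_wT_4(u)&=\sum_{l\in\mathcal J}\big(\kappa_lu_l^3w_l+u_l^3c_l^Tw+3u_l^2w_l\,c_l^Tu\big)+O(\nu^2)\\
&=\kappa_kw_k+c_k^Tw+O(\nu\delta),
\end{aligned}
$$
where $u_l$ here denotes the $l$th coordinate of $u$. By (10),
$$
c_k^Tw=\nu\{\omega^{3/4}g_k^Tv+o(1)\},\qquad\text{so}\qquad w_k=-\delta\{\omega^{3/4}g_k^Tv+o(1)\}.
$$
Substituting into (11) and using $\nu=o(\delta^3)$, we obtain on $L_d$
$$
T_4(w)=\nu\delta^3\Big\{-3\omega^3\sum_{k\in\mathcal J}(g_k^Tv)^4+o(1)\Big\}. \tag{12}
$$

Let $j^*=\min(j,p-d)\ge1$. The noise parts of the vectors in $L_{d+j^*-1}$ form a subspace of $\mathbb R^{p-d}$ of dimension $p-d-j^*+1$. It meets the span of the $g_k$ non-trivially, because that span almost surely has dimension $j^*$. The minimum of $\sum_k(g_k^Tv)^4$ over unit vectors of the span is almost surely positive, and its distribution does not depend on $n$. Thus (12) proves (i).

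Finally, on $\{J\ge1\}$, part (i) gives $n\hat G_{d+1}\to\infty$ in probability. On $\{J=0\}$, Lemma A.5(a) applies, and $G^0$ is independent of $J$. The two conditional overestimation probabilities tend to $1$ and $\beta$, which proves (iii). ∎

### A.5 Proofs of Section 5

We use three classical results.

- **Triangular arrays** (Gnedenko and Kolmogorov, 1954). If the sums of $n$ i.i.d. asymptotically negligible variables converge in distribution, the limit is infinitely divisible. Away from zero, its Lévy measure is the limit of $n$ times the distribution of one summand.
- **Atoms** (Sato, 1999, Theorem 27.4). An infinitely divisible distribution with an atom has no Gaussian part and has a finite Lévy measure.
- **Concentration** (Esseen, 1968). There is an absolute constant $C$ such that, for i.i.d. $X_i$ and every interval $I$ of length $\ell$,
$$
P\Big(\sum_{i=1}^nX_i\in I\Big)\le C\ell\,\big[n\,E\min\{(X_1-X_2)^2,\ell^2\}\big]^{-1/2}.
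$$

**Lemma A.6.** *Let $X_1,\dots,X_n$ be a sample from a continuous distribution $F_n$, and let $\mathcal M_A$ be the event that it is $A$-masked. There is an absolute constant $C_0$ such that every subsequence has a further subsequence along which one of the following holds.*

*(I) $\limsup P(\mathcal M_A)\le e^{-1}$ for all $A\ge1$.*

*(II) $\limsup P(\mathcal M_1,\ m_6\ge b)\le C_0b^{-1/5}$ for all $b\ge1$.*

*Proof.* We use the following truncation argument twice. Suppose an event has probability bounded away from zero and implies $\sum_i|X_i|^r\le Cn$. Conditioning the distribution of $X$ on $|X|^r\le Cn$ can only increase the probability of the event. Under the conditioned distribution, $\operatorname{Var}(\sum_i|X_i|^r)\le Cn^2E|X|^r$. Chebyshev's inequality then gives $E|X|^r=O(1)$.

*Step 1: reduction to bounded fourth moments.* If $P(m_4\le4)\to0$, then (I) holds. Otherwise pass to a subsequence on which this probability is bounded away from zero.

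When $m_4\le4$, Hölder's inequality shows that the standardized sample has mean absolute value at least $1/2$. Its positive and negative parts thus both have mean at least $1/4$. By the Cauchy–Schwarz inequality, a fraction of at least $1/64$ of its values exceeds $1/8$, and at least the same fraction lies below $-1/8$. A fraction of at most $1/256$ exceeds $16$ in absolute value.

Normalize $F_n$ so that its $1/128$- and $127/128$-quantiles are $-1$ and $1$. The empirical distribution function is uniformly within $o_P(1)$ of $F_n$. Outside an event of vanishing probability, $m_4\le4$ therefore implies that the sample mean lies in $[-1,1]$ and the sample standard deviation lies in $[1/16,8]$. In particular, it implies $\sum_iX_i^4\le Cn$.

The truncation argument with $r=4$ now gives $EX^4=O(1)$. The sample variance is then consistent, so $\operatorname{Var}X$ is bounded away from zero. The events in the lemma are affine invariant and contained in $\{m_4\le4\}$. We may therefore assume
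$$
EX=0,\qquad EX^2=1,\qquad EX^4=O(1).
$$

*Step 2: reduction to a sum of non-negative variables.* Put
$$
W_i=X_i^4,\qquad S=\sum_iW_i,\qquad V=\Big(n+\sum_iW_i^2\Big)^{1/2}.
$$
The sample mean and variance have errors $O_P(n^{-1/2})$, so $n(m_4-3)=S-3n+O_P(\sqrt n)$. Also $\sum_iX_i^6\le S^{1/2}V$, so $m_6=O_P(V/\sqrt n)$. Hence
$$
|S-3n|\le O_P(1)\,\sqrt n\,(V/\sqrt n)^{4/5}\qquad\text{on }\mathcal M_A. \tag{13}
$$
Pass to a subsequence on which the measures $P(\mathcal M_1,\ V/\sqrt n\in\cdot)$ converge weakly on $[1,\infty]$. Let $\pi$ be the limiting mass at infinity.

*Step 3: if $\pi>0$, then (I) holds.* Fix $A\ge1$ and $\eta\in(0,\pi)$. Work along a subsequence attaining $\limsup P(\mathcal M_A)$, which is at least $\pi$. By continuity, for large $n$ we can choose $y=y_n$ with
$$
P(\mathcal M_A,\ \max_iW_i>y)=\eta .
$$
Define $S'$ and $V'$ like $S$ and $V$, but using only the terms $W_i\le y$. Put
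$$
v^2=n+y^2+nE(W^2;W\le y).
$$
Then $EV'^2\le v^2$. For every constant $x$ we have $\liminf P(V'>x\sqrt n)\ge\pi-\eta$, and hence $v/\sqrt n\to\infty$. Since $V\le V'+S-S'$, relation (13) gives
$$
|S-3n|\le o_P(1)\,(v+S-S')\qquad\text{on }\mathcal M_A .
$$
The difference $S-S'$ is zero if $\max_iW_i\le y$, and it exceeds $y$ otherwise. Therefore
$$
\begin{aligned}
S'&=3n+o_P(v)&&\text{on }\mathcal M_A\cap\{\max_iW_i\le y\},\\
S'&\le3n-y/2+o_P(v)&&\text{on }\mathcal M_A\cap\{\max_iW_i>y\}.
\end{aligned} \tag{14}
$$

The variables $(S'-ES')/v$ have variance at most one. Along a further subsequence they converge in distribution to an infinitely divisible $\zeta$, while $y/v\to c$ and $(3n-ES')/v\to x_1$. The first line of (14) holds on an event whose probability stays away from zero, so $x_1$ is finite. By the portmanteau theorem,
$$
P(\zeta=x_1)\ge\lim P(\mathcal M_A)-\eta>0,\qquad P(\zeta\le x_1-c/2)\ge\eta. \tag{15}
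$$

If $c=0$, then $\operatorname{Var}S'=v^2-y^2-O(n)\sim v^2$ and the summands are uniformly $o(v)$. Lindeberg's theorem would make $\zeta$ standard normal, contrary to (15). Thus $c>0$.

The centered and scaled summands are bounded below by $-EW/v\to0$, so the Lévy measure of $\zeta$ is concentrated on $(0,\infty)$. Since $\zeta$ has an atom, it can be written as
$$
\zeta=x_0+\zeta_1+\dots+\zeta_N,
$$
where $N$ is Poisson and independent of the i.i.d. strictly positive variables $\zeta_i$. The second part of (15) shows that $x_0<x_1$. The events $\{\zeta_1+\dots+\zeta_k=x_1-x_0\}$, $k\ge1$, are disjoint. Consequently
$$
P(\zeta=x_1)\le\max_{k\ge1}P(N=k)\le\max_{k\ge1}\frac{e^{-k}k^k}{k!}=e^{-1}.
$$
Letting $\eta\to0$ in (15) proves (I).

*Step 4: if $\pi=0$, then (II) holds.* It suffices to show, for each fixed $x$, that
$$
\limsup P(\mathcal M_1,\ m_6\ge b,\ V\le x\sqrt n)\le C_0b^{-1/5}.
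$$
By enlarging $C_0$ we may take $b\ge46$. Work along a subsequence attaining the limsup, which we may assume is positive.

Apply the truncation argument with $r=8$. It removes probability $O(n^{-1/2})$ from the distribution of $X$, so the mean still tends to zero and the variance to one. After standardizing again, it remains to bound $P(\mathcal M_1,\ m_6\ge b)$ when $EX^8=O(1)$.

Along a further subsequence, $X$ converges in distribution to a standardized variable $X_\infty$ with moments $\mu_r$, and $m_r\to_P\mu_r$ for $r\le6$. The probability under study does not vanish, so $\mu_4=3$ and $\mu_6\ge b$. Put
$$
\psi(t)=t^4-6t^2-4\mu_3t .
$$
By the delta method, $n(m_4-3)$ equals $\sum_i\psi(X_i)$ plus a non-random term and $o_P(\sqrt n)$. Up to an event of vanishing probability, $\mathcal M_1$ thus confines this sum to a non-random interval of length $\ell=3\mu_6^{4/5}\sqrt n$.

We have $\operatorname{Var}X_\infty^2=2$ and $\mu_3^2\le\mu_4-1=2$. Fatou's lemma and the Cauchy–Schwarz inequality give
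$$
\begin{aligned}
\liminf E\min\{(\psi(X_1)-\psi(X_2))^2,\ell^2\}
&\ge2\operatorname{Var}\psi(X_\infty)\ge\operatorname{Cov}(\psi(X_\infty),X_\infty^2)^2\\
&=(\mu_6-15-4\mu_3^2)^2\ge\mu_6^2/4 .
\end{aligned}
$$
Esseen's inequality bounds the limiting probability by $6C\mu_6^{-1/5}\le6Cb^{-1/5}$. ∎

*Proof of Theorem 5.1.* The lower bound is Theorem 4.1(iii) with $\lambda=1$. The event $\hat d_\beta>d$ implies $\hat G_{d+1}>c_{n,p-d}(\beta)$, so it remains to bound the probability of this rejection from above.

Put $q=1-e^{-1}$ and $\eta=q^{d-1}/(2e)$. Choose $M$ for this $\eta$ by Lemma A.1, and choose $b\ge1$ with $C_0b^{-1/5}\le\eta$. By (9), there is a $\beta_0$ with $z_{p-d}(\beta_0)>Z(M,b)$.

Fix $\beta\le\beta_0$ and any sequence of elements of $\mathcal F$. Pass to a subsequence on which the rejection probability tends to its limsup and each signal satisfies (I) or (II).

*Suppose that all signals satisfy (I).* A diagonal argument gives $A_n\to\infty$ such that each signal is $A_n$-masked with probability at most $e^{-1}+o(1)$. By independence, none is $A_n$-masked with probability at least $q^d-o(1)$. This event is independent of $G^0$, and on it Lemmas A.1 and A.5(a) give $n\hat G_{d+1}=nG^0+o_P(1)$. The test therefore accepts with probability at least $(1-\beta)q^d-o(1)$.

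*Suppose that some signal satisfies (II).* For large $n$, Lemma A.5(b) shows that rejection requires either a sample that is not $M$-regular or a $1$-masked signal with $m_6\ge b$. For each signal the latter event has probability at most $e^{-1}+o(1)$, and for one signal it has probability at most $\eta+o(1)$. The limiting rejection probability is thus at most
$$
1-q^{d-1}+2\eta=1-q^d\le1-(1-\beta)q^d .\qquad ∎
$$

*Proof of Theorem 5.2.* Choose $b\ge1$ with $C_0b^{-1/5}\le e^{-1}$. By Lemma A.6, each signal is $1$-masked with $m_6\ge b$ with probability at most $e^{-1}+o(1)$, uniformly in its distribution. For every $M$, we eventually have $n\tau_n>Z(M,b)$. Lemmas A.1 and A.5(b) and the independence of the signals therefore give
$$
\limsup_n\ \sup_FP_F(\hat d(\tau_n)>d)\le1-(1-e^{-1})^d .
$$

If $\sqrt n\,\tau_n\to0$, use (2) with $\lambda=1$ and $\delta_n=(\sqrt n\,\tau_n)^{1/12}$. This choice is admissible, and $\tau_n=o(n^{-1/2}\delta_n^6)$. By Theorem 4.1(i) and (ii), on $\{J\ge1\}$ we have
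$$
\hat d(\tau_n)=d+\min(J,p-d)
$$
outside an event of vanishing probability. Since $J$ is asymptotically $\mathrm{Bin}(d,e^{-1})$, this proves both lower bounds.

The claim for $\sqrt n\,\tau_n\to\infty$ and the bound by $2d$ follow from Lemmas A.1 and A.5(c). ∎

### A.6 Proofs of Section 6

*Proof of Theorem 6.1.* Each column of $Y$ is a projection of the standardized observations onto a unit vector. Hence $|y_{ik}|\le\|\mathbf x_{st,i}\|$ and $\max_km_{6k}\le\hat M$. Lemmas A.1 and A.5(c) give $\hat G_{d+1}/\hat\tau=O_P(1/a_n)$ uniformly over $\mathcal F$, which proves the first claim.

It remains to show that $P(\hat G_d>\hat\tau)\to1$. In case (i), $\hat G_d$ is bounded away from zero in probability, while $\hat\tau\le a_n/\sqrt n\to0$.

In case (ii), $\hat M=O_P(1)$, and each $\rho_k$ differs from the square root of the population index by $O_P(n^{-1/2})$. Thus $\hat\tau=O_P(a_n/n)$, while Lemma A.5(a) gives $n\hat G_d/a_n\to\infty$ in probability. ∎

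## References

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *Journal of Machine Learning Research* 7, 247–282.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 898–902.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9, 290–308.

Fox, J., Kwan, M. and Sauermann, L. (2021). Combinatorial anti-concentration inequalities, with applications. *Mathematical Proceedings of the Cambridge Philosophical Society* 171. arXiv:1905.12142.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

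Jarque, C. M. and Bera, A. K. (1987). A test for normality of observations and regression residuals. *International Statistical Review* 55, 163–172.

Jin, Z., Risk, B. B. and Matteson, D. S. (2019). Optimization and testing in linear non-Gaussian component analysis. *Statistical Analysis and Data Mining* 12. arXiv:1712.08837.

Mu, C., Hsu, D. and Goldfarb, D. (2017). Greedy approaches to symmetric orthogonal tensor decomposition. arXiv:1706.01169.

Nordhausen, K., Oja, H., Tyler, D. E. and Virta, J. (2017). Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace. *IEEE Signal Processing Letters* 24, 887–891.

Radojičić, U. and Nordhausen, K. (2020). Non-Gaussian component analysis: testing the dimension of the signal subspace. arXiv:2007.02751.

Risk, B. B., Matteson, D. S. and Ruppert, D. (2019). Linear non-Gaussian component analysis via maximum likelihood. *Journal of the American Statistical Association* 114. arXiv:1511.01609.

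Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Stegeman, A. and Comon, P. (2010). Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra and its Applications* 433. arXiv:0906.0483.

Virta, J., Nordhausen, K. and Oja, H. (2016). Projection pursuit for non-Gaussian independent components. arXiv:1612.05445.
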